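**Probability Theory**

Claude

*Autonomous unpublished manuscript*

# On the maximum mixing time for given conductance

**Abstract**

How slowly can a Markov chain mix if its conductance is at least $\Phi$? We answer this for finite irreducible chains run in continuous time at unit rate, when $\Phi\in(0,1)$ is fixed, the starting state has stationary mass at least $e^{-\Lambda}$, and $\Lambda\to\infty$. The largest possible mixing time in total variation is $\Lambda/\kappa+c\sqrt\Lambda+o(\sqrt\Lambda)$ with $c$ explicit, and the worst-case distance to equilibrium has a Gaussian limit profile. The rate $\kappa$ is Vajda's tight lower bound $L_K(2\Phi)$ for the Kullback–Leibler divergence. For reversible chains it is the strictly larger number $\Phi\log\frac{1+\Phi}{1-\Phi}$. For conductance profiles $\varphi$ bounded away from $1$ we prove an average conductance bound with leading term $\int dr/[r\,\kappa(\varphi(r))]$. This term is attained asymptotically when $\varphi$ is a fixed continuous function of $\Lambda^{-1}\log r$. For fixed $\Phi$ we also find, to first order, the worst case in $L^m$, $1<m\le2$, and in discrete time with a fixed positive holding probability.

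**Résumé**

**Sur le temps de mélange maximal pour une conductance donnée.** On considère les chaînes de Markov finies irréductibles, en temps continu et de taux $1$, de conductance au moins $\Phi\in(0,1)$, issues d'un état de masse stationnaire au moins $e^{-\Lambda}$. Pour $\Phi$ fixé et $\Lambda\to\infty$, le temps de mélange maximal vaut $\Lambda/\kappa+c\sqrt\Lambda+o(\sqrt\Lambda)$, où $\kappa=L_K(2\Phi)$ est la borne de Vajda. Dans le cas réversible, $\kappa=\Phi\log\frac{1+\Phi}{1-\Phi}$.

## 1. Main results

Our problem is to find the largest mixing time that is compatible with a given conductance. Let $M$ be an irreducible stochastic matrix on a finite set, with stationary law $\pi$ and flow $q(x,y)=\pi(x)M(x,y)$. Put $H_t=e^{t(M-I)}$. For a starting state $x$ let
$$h_t(y)=\frac{H_t(x,y)}{\pi(y)},\qquad d_x(t)=\tfrac12\|h_t-1\|_1,\qquad t_x(\varepsilon)=\inf\{t:d_x(t)\le\varepsilon\},$$
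where norms are taken in $L^m(\pi)$. For a nonincreasing function $\varphi$, the chain *has profile* $\varphi$ if
$$q(A,A^c)\ge\varphi(\pi(A))\,\pi(A)\qquad\text{whenever }0<\pi(A)\le\tfrac12 .$$
It has *conductance at least* $\Phi$ if it has the constant profile $\Phi$. We treat two classes of chains: the *general* class of all chains, and the *reversible* class, in which $q$ is symmetric.

Conductance is one of the basic tools for bounding mixing times. The work of Lawler and Sokal [6] and Sinclair and Jerrum [14], extended to non-reversible chains by Mihail [10] and Fill [2], gives $t_x(\varepsilon)\le\Phi^{-2}\log(1/\pi(x))+O_{\Phi,\varepsilon}(1)$. Lovász and Simonovits [8] gave a different approach. Lovász and Kannan [7] and Morris and Peres [12] replaced the bound by a constant multiple of $\int dr/[r\varphi(r)^2]$; see also [4,11]. These bounds have the right order, but they do not identify the worst case.

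The worst case turns out to be governed by the minimum $f$-divergence for given total variation. For convex $f$ with $f(1)=0$, write $D_f(P,Q)=\sum f(Q/P)P$ and $V(P,Q)=\sum|P-Q|$, and let
$$L_{D_f}(v)=\inf\{D_f(P,Q):V(P,Q)=v\}.$$
For the Kullback–Leibler divergence $K$ this function was introduced by Vajda [15] and computed in [1]. Gilardoni [3] treated general $f$. For $0<a<1-\Phi$ put
$$p=a+\Phi,\qquad P_a=(p,1-p),\qquad Q_a=(a,1-a),\qquad \alpha=\frac pa,\qquad\beta=\frac{1-p}{1-a}.$$
We use two facts from [3].

* **(G1)** $L_{D_f}(2\Phi)=\inf_aD_f(P_a,Q_a)$.
* **(G2)** If $D_f(P,Q)=D_f(Q,P)$ for all $P,Q$, the infimum is attained at $a=(1-\Phi)/2$.

We attach a value of $a$ to each class. In the reversible class, $a=(1-\Phi)/2$. In the general class, $a$ minimizes the convex function $K(P_a,Q_a)$, which means that
$$\alpha-1-\log\alpha=\beta-1-\log\beta=:\tau,\qquad \frac1\Phi=\frac1{\alpha-1}+\frac1{1-\beta}.\tag{1}$$
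Thus $-\alpha$ and $-\beta$ are the values of the two real branches of Lambert's $W$ function at $-e^{-1-\tau}$. In both classes $a$ is continuous in $\Phi$ and $\alpha$ is increasing in $\Phi$. Define
$$\kappa=\kappa(\Phi)=p\log\alpha+(1-p)\log\beta,\qquad \sigma^2=p\log^2\alpha+(1-p)\log^2\beta .\tag{2}$$
Then $\kappa=L_K(2\Phi)$ in the general class and $\kappa=\Phi\log\frac{1+\Phi}{1-\Phi}$ in the reversible class. In both, $\kappa\ge2\Phi^2$ by Pinsker's inequality.

*Every statement below holds for either class, with the constants of that class.* Let $\mathcal C(\Phi,\Lambda)$ be the set of pairs $(M,x)$ in the class with conductance at least $\Phi$ and $\pi(x)\ge e^{-\Lambda}$. Let $\mathcal N$ be the standard normal distribution function.

**Theorem 1.** *Fix $\Phi\in(0,1)$. For every real $s$,*
$$\lim_{\Lambda\to\infty}\ \sup_{\mathcal C(\Phi,\Lambda)}d_x\Big(\frac\Lambda\kappa+s\sqrt\Lambda\Big)=1-\mathcal N\Big(\frac{s\kappa^{3/2}}\sigma\Big).$$
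*Hence, for fixed $\varepsilon\in(0,1)$,*
$$\sup_{\mathcal C(\Phi,\Lambda)}t_x(\varepsilon)=\frac\Lambda\kappa+\frac{\sigma\,\mathcal N^{-1}(1-\varepsilon)}{\kappa^{3/2}}\sqrt\Lambda+o(\sqrt\Lambda).$$
*If $\Phi<1/2$, the same holds when the supremum is restricted to doubly stochastic matrices on $\lfloor e^\Lambda\rfloor$ states.*

The slow chains are easy to describe. On $(0,\infty)$, multiply the position by $\alpha$ with probability $p$ and by $\beta$ otherwise. This walk preserves Lebesgue measure, every set of finite measure loses at least a fraction $\Phi$ of its mass in one step, and the logarithm of the position has drift $\kappa$. Theorem 1 says that no chain is slower, to second order, than a discretization of this walk.

The value $a=(1-\Phi)/2$ never solves (1), because $2\log\alpha<\alpha-1/\alpha$ for $\alpha>1$. So *for every $\Phi\in(0,1)$ the slowest chains are non-reversible*.

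The next result gives the leading term of the average conductance theorem. Its upper bound is non-asymptotic and allows small conductances.

**Theorem 2.** (a) *Let a chain have profile $\varphi:(0,\frac12]\to(0,\varphi_0]$, where $\varphi_0<1$. Put $\Phi=\varphi(\frac12)$ and*
$$T_x=\int_{\min\{\pi(x),1/2\}}^{1/2}\frac{dr}{r\,\kappa(\varphi(r))}.$$
*There is a constant $C$, depending only on $\varphi_0$, such that for all $\eta,\varepsilon\in(0,\frac12]$,*
$$t_x(\varepsilon)\le(1+\eta)\,T_x+\frac{C}{\eta\Phi^2}\log\frac1{\eta\varepsilon}.$$

(b) *Let $\chi:[0,1]\to(0,1)$ be continuous and nondecreasing, extended by constants to $\mathbf R$, and put $\varphi_\Lambda(r)=\chi(\Lambda^{-1}\log(1/r))$. There are chains with profile $\varphi_\Lambda$, and states $x$ with $\pi(x)\ge e^{-\Lambda}$, such that for fixed $\varepsilon\in(0,\frac12]$ and $\Lambda\to\infty$,*
$$t_x(\varepsilon)\sim T_x\sim\Lambda\int_0^1\frac{dy}{\kappa(\chi(y))}.$$

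Other divergences govern other norms. Let $f_0(y)=y-1-\log y$, so that $D_{f_0}=K$, and let
$$f_\theta(y)=\frac{1-\theta+\theta y-y^\theta}{\theta},\qquad 0<\theta\le\tfrac12 .$$
Put $\kappa_\theta(\Phi)=L_{D_{f_\theta}}(2\Phi)$ in the general class. In the reversible class put $\kappa_\theta(\Phi)=D_{f_\theta}(P_a,Q_a)$ with $a=(1-\Phi)/2$.

**Theorem 3.** *Fix $\Phi,\varepsilon\in(0,1)$ and let $\Lambda\to\infty$.*

(a) *For fixed $1<m\le2$ and $\theta=1-1/m$,*
$$\sup_{\mathcal C(\Phi,\Lambda)}\inf\{t:\|h_t-1\|_m\le\varepsilon\}\sim\frac{\Lambda}{\kappa_\theta(\Phi)}.$$

(b) *Fix $0<b<1-\Phi$. Among the pairs in $\mathcal C(\Phi,\Lambda)$ with $M(y,y)\ge b$ for all $y$, the supremum of the discrete mixing time $\min\{n:\frac12V(M^n(x,\cdot),\pi)\le\varepsilon\}$ is asymptotic to*
$$\frac{\Lambda}{(1-b)\,\kappa(\Phi/(1-b))}.$$

For lazy chains ($b=\frac12$) in the general class this is $2\Lambda/L_K(4\Phi)$. For $m=2$ both classes give $\kappa_{1/2}=2(1-\sqrt{1-\Phi^2})$, the rate in the classical sharp form of Cheeger's inequality.

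The reversible rate has appeared before. The same function occurs in the entropy inequalities of Gouëzel, Mathéus and Maucourant [5] for symmetric random walks on groups. At $\Phi=1-2/d$ it equals $(1-2/d)\log(d-1)$, which gives the mixing time of $d$-regular Ramanujan graphs found by Lubetzky and Peres [9] and reproved with entropy by Ozawa [13]. Comparing a measure on edges with its reversal is a familiar device in that literature. The truncation of the density in Proposition 2.2 follows the spectral profile method of [4].

## 2. Proofs

We first prove the upper bounds and then construct the slow chains. Stationarity gives $q(A,A^c)=q(A^c,A)$ for every $A$, and
$$\pi(y)\,\partial_th_t(y)=\sum_{z}q(z,y)\,[h_t(z)-h_t(y)].\tag{3}$$

**Proposition 2.1.** *Let $g\ge0$, and suppose that $q(A,A^c)\ge\Phi\pi(A)$ for all $A\subset\{g>0\}$. If $0<\theta\le\frac12$ and $m=1/(1-\theta)$, then*
$$\sum_{z,y}q(z,y)\,g(z)g(y)^{m-1}\le[1-\theta\kappa_\theta(\Phi)]\,\|g\|_m^m .$$

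**Proof.** Let $u=g^m$, normalized so that $\pi(u)=1$. Then $P(z,y)=q(z,y)u(z)$ and $Q(z,y)=q(z,y)u(y)$ are probability measures, and
$$\tfrac12V(P,Q)=\sum q(z,y)[u(z)-u(y)]_+=\int_0^\infty q(\{u>s\},\{u\le s\})\,ds\ge\Phi .$$
The sum to be bounded is $\sum P^{1-\theta}Q^\theta=1-\theta D_{f_\theta}(P,Q)$. By convexity $L_{D_f}$ is nondecreasing, which settles the general class.

In the reversible class $Q(z,y)=P(y,z)$, so $D_{f_\theta}(P,Q)=D_{f_\theta}(Q,P)$. Apply (G2) to the symmetric divergence $\frac12[D_{f_\theta}(P,Q)+D_{f_\theta}(Q,P)]$. $\square$

**Proposition 2.2.** *Let the chain have profile $\varphi$, let $k(t)\ge2$ be nonincreasing and Lipschitz, and put $N(t)=\|(h_t-k(t))_+\|_m$, with $m$ and $\theta$ as above. For almost every $t$,*
$$N'\le-\theta\,\kappa_\theta(\varphi(1/k))\,N+|k'|\,k^{\theta-1}.$$

**Proof.** Put $g=(h_t-k)_+$. By Markov's inequality $\pi(g>0)\le1/k$. If $g(y)>0$, then $h_t(z)-h_t(y)\le g(z)-g(y)$. So (3) gives
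$$N^{m-1}N'\le\sum q(z,y)g(z)g(y)^{m-1}-N^m+|k'|\,\pi(g^{m-1}).$$
Now use Proposition 2.1 and Hölder's inequality $\pi(g^{m-1})\le N^{m-1}k^{-1/m}$. At almost every time at which $N=0$ we have $N'=0$, and there is nothing to prove. $\square$

**Proposition 2.3.** *For $0<\theta\le\frac12$ we have $\kappa_\theta(\Phi)\ge(1-\theta)\alpha^{-\theta}\kappa(\Phi)$.*

**Proof.** Let $\tilde f$ agree with $f_0$ on $[1/\alpha,\infty)$, and with the tangent to $f_0$ at $1/\alpha$ on $(0,1/\alpha]$. We have $f_\theta''(y)=(1-\theta)y^\theta f_0''(y)$, and all these functions vanish at $1$ together with their first derivatives. Hence $f_\theta\ge(1-\theta)\alpha^{-\theta}\tilde f$.

At the value of $a$ attached to the class, the likelihood ratios are $1/\alpha$ and $1/\beta$, so $D_{\tilde f}(P_a,Q_a)=\kappa$. This proves the reversible case. In the general class, the convex function $a\mapsto D_{\tilde f}(P_a,Q_a)$ has the same derivative at that point as $K(P_a,Q_a)$, namely zero. Its minimum is therefore $\kappa$, and (G1) applies. $\square$

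We also use Cheeger's inequality [6,14], applied to $(M+M^*)/2$. If the conductance is at least $\Phi$ and $\pi(u)=0$, then $\langle u,(I-M)u\rangle\ge\frac12\Phi^2\|u\|_2^2$. Write $h_t=\min(h_t,k)+(h_t-k)_+$. The first part has squared $L^2$ norm at most $k$, and the semigroup contracts every $L^m$. Therefore
$$\|h_{t+s}-1\|_m\le2\|(h_t-k)_+\|_m+\sqrt k\,e^{-\Phi^2s/2}\qquad(1\le m\le2).\tag{4}$$

**Proof of Theorem 2(a).** Let $C_0=1+\log\alpha(\varphi_0)$ and $\theta=\eta/(4C_0)$. By Proposition 2.3, $\kappa_\theta\ge(1-C_0\theta)\kappa$ on $(0,\varphi_0]$.

Let $k$ decrease from $k(0)=\max\{1/\pi(x),2\}$ to $2$ according to
$$-k'/k=(1-2C_0\theta)\,\kappa(\varphi(1/k)).$$
This takes time $t_1=T_x/(1-\eta/2)\le(1+\eta)T_x$. The function $Y=Nk^{-\theta}$ starts at $0$, and Proposition 2.2 gives
$$Y'\le-\theta\kappa_\theta Y+(1+\theta Y)\frac{|k'|}k\le\kappa\,(1-C_0\theta^2Y).$$
Hence $Y\le\theta^{-2}$, and $N(t_1)\le2\theta^{-2}$.

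Keep $k=2$ after time $t_1$. Since $\kappa_\theta(\Phi)\ge\kappa(\Phi)/2\ge\Phi^2$, we get $N(t_1+s)\le2\theta^{-2}e^{-\theta\Phi^2s}$. This is at most $\varepsilon/2$ for $s=(\theta\Phi^2)^{-1}\log(4/(\theta^2\varepsilon))$. By (4) with $m=1$, a further time $2\Phi^{-2}\log(2/\varepsilon)$ brings $d_x$ below $\varepsilon$. $\square$

**Proof of the upper bounds in Theorem 3.** Proposition 2.2 with $k=2$ gives
$$\|(h_t-2)_+\|_m\le e^{\theta(\Lambda-\kappa_\theta t)}.\tag{5}$$
Together with (4), this proves the upper bound in (a).

For (b), write $M=bI+(1-b)M'$. Then $M'$ has conductance at least $\Phi'=\Phi/(1-b)$. Fix $\eta>0$ and let $n=\lceil(1+\eta)\Lambda/((1-b)\kappa(\Phi'))\rceil$. By Stirling's formula, entrywise,
$$M^n\le3\sqrt n\,e^{n(M-I)}=3\sqrt n\,e^{(1-b)n(M'-I)}.$$
By Proposition 2.3 we can fix $\theta$ with $(1+\eta)\kappa_\theta(\Phi')>\kappa(\Phi')$. Then (5), applied to $M'$, shows that the density $g$ of $M^n(x,\cdot)$ satisfies $\|(g-6\sqrt n)_+\|_1\le3\sqrt n\,e^{-c\Lambda}$ for some $c>0$.

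For $\pi(u)=0$, expanding the square gives
$$\|M^*u\|_2^2\le\|u\|_2^2-2b\langle u,(I-M)u\rangle\le(1-b\Phi^2)\|u\|_2^2 .$$
The argument for (4) now shows that $O(\log n)$ further steps suffice. $\square$

Power functions do not give the exact Gaussian profile in Theorem 1. For that we need a dissipation inequality for convex functions that are only locally close to $z\log z$. We obtain it by perturbing the two tangents of [3, Fig. 1].

**Proposition 2.4.** *Fix $\Phi$ and a class. There are constants $\tau,\lambda_1,\lambda_2,\eta_0,C>0$ and $c_1,c_2\in\mathbf R$, with*
$$\Phi(\lambda_1+\lambda_2)-\tau=\kappa,\qquad\Phi(c_1+c_2)=-\kappa-\sigma^2/2,\tag{6}$$
*that have the following property. Let $w>0$ be a $C^2$ function on $\mathbf R$ with $|w'|\le\eta w$ and $|w''|\le\eta^2w$, where $\eta\le\eta_0$. Let $F''(z)=w(\log z)/z$, and put*
$$B(z,z')=F(z)-F(z')-F'(z')(z-z'),\qquad\Gamma_i(z)=z\,(\lambda_iw+c_iw')(\log z).$$
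*Let $\tilde B=B$ in the general class and $\tilde B(z,z')=\frac12[B(z,z')+B(z',z)]$ in the reversible class. Then $\Gamma_1,\Gamma_2$ are positive and increasing, and for all $z,z'>0$,*
$$\tilde B(z,z')\ge[\Gamma_1(z)-\Gamma_1(z')]_++[\Gamma_2(z')-\Gamma_2(z)]_+-(\tau+C\eta^2)\,z\,w(\log z).\tag{7}$$

**Proof.** In the general class put
$$f(y)=y-1-\log y,\qquad \hat f(y)=y\log y-y+1-\tfrac12\log^2y .$$
In the reversible class put
$$f(y)=\tfrac12(y-1)\log y,\qquad\hat f(y)=\tfrac14(y-1)\log^2y .$$
In both cases $f''>0$.

*The constants.* Let $Y$ take the values $y_1=1/\alpha$ and $y_2=1/\beta$ with probabilities $p$ and $1-p$. Then
$$E(1-Y)_+=E(Y-1)_+=\Phi,\qquad E\log Y=-\kappa,\qquad E\log^2Y=\sigma^2 .$$
In the reversible class we also have $E[Y\psi(Y)]=E\psi(1/Y)$ for every function $\psi$. In both classes it follows that $Ef(Y)=\kappa$.

The tangent to $f$ at $y$ has height $-[(y-1)f'(y)-f(y)]$ above the point $1$. The bracket is $1/y-1+\log y$ in the general class and $(y-1)^2/(2y)$ in the reversible class. It takes a common value $\tau>0$ at $y_1$ and $y_2$, by (1) in the first case and because $y_1y_2=1$ in the second. Put $\lambda_i=|f'(y_i)|$. On the side of $1$ containing $y_i$, the tangent at $y_i$ is $\lambda_i|y-1|-\tau$. Taking expectations at the points of contact gives the first identity in (6).

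Choose $c_i$ so that the function
$$e_i(y)=\hat f(y)-c_i|y-1|-f'(y_i)\,y\log y$$
vanishes at $y_i$. Then $\Phi(c_1+c_2)=E[\hat f(Y)-f'(Y)Y\log Y]$. In the general class the integrand is $1-Y+\log Y-\frac12\log^2Y$. In the reversible class $E\hat f(Y)=0$, and $f'(Y)Y\log Y=\frac12Y\log^2Y+f(Y)$. Both cases give the second identity in (6).

Since $\Gamma_i(z)/z$ and $\Gamma_i'(z)$ both equal $(\lambda_i+O(\eta))\,w(\log z)$, each $\Gamma_i$ is positive and increasing for small $\eta$. We will use repeatedly that $e^{-\eta|v|}\le w(\ell+v)/w(\ell)\le e^{\eta|v|}$, and that
$$B(z,z')=\int_{z'}^z\frac{z-s}{s}\,w(\log s)\,ds\ge0 .$$

*Large ratios.* Let $y_0\in(0,y_1)$ be a small constant with $1/y_0>y_2$. If $z'\le y_0z$, then
$$B(z,z')\ge z\,w(\log z)\,y_0^\eta\,[\log(1/y_0)-1].$$
Choosing first $y_0$ and then $\eta_0$ small enough, this exceeds $2\Gamma_1(z)$ and $2\Gamma_2(z)$. This proves (7) for $z'\le y_0z$. Exchanging $z$ and $z'$ proves it for $z\le y_0z'$ in the reversible class.

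In the general class, if $z\le y_0z'$, then
$$B(z,z')\ge z'\,w(\log z')\,y_0^\eta\,[1-y_0-y_0\log(1/y_0)].$$
This exceeds $\Gamma_2(z')$ for small $y_0$ and $\eta_0$, because $\lambda_2=1-\beta<1$.

*Bounded ratios.* Let $z'=zy$ with $y_0\le y\le1/y_0$. Take $i=1$ if $y\le1$ and $i=2$ otherwise, and evaluate $w$ and $w'$ at $\log z$. Taylor's formula gives
$$\tilde B(z,zy)=z\,[\,wf(y)+w'\hat f(y)+O(\eta^2w)\,],$$
$$|\Gamma_i(z)-\Gamma_i(zy)|=z\,[\,w\lambda_i|y-1|+w'\{c_i|y-1|+f'(y_i)\,y\log y\}+O(\eta^2w)\,].$$
Hence
$$\tilde B(z,zy)-|\Gamma_i(z)-\Gamma_i(zy)|+\tau zw=z\,[\,w\{f(y)-\lambda_i|y-1|+\tau\}+w'e_i(y)+O(\eta^2w)\,].$$
The expression in braces is the gap between $f$ and its tangent at $y_i$, so it is at least $c(y-y_i)^2$ for some $c>0$. Also $|w'e_i(y)|\le C\eta w|y-y_i|$. Completing the square bounds the right side below by $-C'\eta^2zw$, which is (7). $\square$

**Proof of the upper bound in Theorem 1.** Fix $s$ and $\delta\in(0,1)$, and let $t^*=\Lambda/\kappa+s\sqrt\Lambda$. Put
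$$\psi(y)=\frac1{1+e^{-(y-\delta)/\delta^2}},\qquad\Psi_t(\ell)=E\,\psi\Big(\frac{\ell-\kappa(t^*-t)+\sigma\sqrt{t^*-t}\,Z}{\sqrt\Lambda}\Big)\qquad(0\le t\le t^*),$$
where $Z$ is standard normal. Let $w=w_t=\partial_\ell\Psi_t$ and $\eta=\delta^{-2}\Lambda^{-1/2}$. The logistic function satisfies $0<\psi'\le\delta^{-2}$, $|\psi''|\le\delta^{-2}\psi'$ and $|\psi'''|\le\delta^{-4}\psi'$. Therefore
$$0<w\le\eta,\qquad|w'|\le\eta w,\qquad|w''|\le\eta^2w,\qquad\partial_t\Psi_t=\kappa w-\tfrac12\sigma^2w'.$$
From now on $\Lambda$ is large, and the constants $C$ depend only on $\Phi$.

Define $F_t(z)=\int_0^z\Psi_t(\log u)\,du$ and $\mathcal E(t)=\pi(F_t(h_t))$. For $t>0$ the density $h=h_t$ is positive. By (3) and stationarity, and by the symmetry of $q$ in the reversible class,
$$\mathcal E'(t)=\pi\big((\partial_tF_t)(h)\big)-\sum_{z,y}q(z,y)\,\tilde B(h(z),h(y)).$$
With $w,w'$ evaluated at $\log z$, Taylor's formula gives
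$$\partial_tF_t(z)=z\int_{-\infty}^0\partial_t\Psi_t(\log z+v)\,e^v\,dv=z\,[\,\kappa w-(\kappa+\tfrac12\sigma^2)w'+O(\eta^2w)\,].\tag{8}$$

Now sum (7) against $q$, and put $\Gamma=\Gamma_1+\Gamma_2$. Since the flows across a cut in the two directions are equal, the two positive parts contribute
$$\int_0^\infty\Gamma'(u)\,q(\{h>u\},\{h\le u\})\,du\ \ge\ \Phi\int_2^\infty\Gamma'(u)\,\pi(h>u)\,du\ \ge\ \Phi\,[\pi(\Gamma(h))-\Gamma(2)].$$
Here we used that $\pi(h>u)\le\frac12$ for $u\ge2$. By (6),
$$\Phi\Gamma(z)-\tau zw=z\,[\,\kappa w-(\kappa+\tfrac12\sigma^2)w'\,],$$
which cancels the main terms of (8). Since $\pi(h)=1$ and $w\le\eta$, we are left with
$$\mathcal E'(t)\le C\eta^3+\Phi\,\Gamma(2)\le C\eta^3+Cw_t(0)\le C\eta^3+C'\,\partial_t\Psi_t(0).$$
The last step uses $\partial_t\Psi_t\ge\kappa w/2$.

We have $\eta^3t^*\to0$, $\Psi_{t^*}(0)=\psi(0)$ and $\mathcal E(0)\le\Psi_0(\Lambda)$. Integrating, we obtain, uniformly over $\mathcal C(\Phi,\Lambda)$,
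$$\mathcal E(t^*)\le E\,\psi(-\kappa s+\sigma\kappa^{-1/2}Z)+C'\psi(0)+o(1).$$

On the other hand, $F_{t^*}(z)\ge\psi(2\delta)(z-k)_+$ with $k=e^{2\delta\sqrt\Lambda}$. Apply (4) with this $k$, with $m=1$ and with the additional time $4\delta\Phi^{-2}\sqrt\Lambda$. This gives
$$\limsup_{\Lambda\to\infty}\ \sup_{\mathcal C(\Phi,\Lambda)}d_x\Big(\frac\Lambda\kappa+\big(s+4\delta\Phi^{-2}\big)\sqrt\Lambda\Big)\le\frac{E\,\psi(-\kappa s+\sigma\kappa^{-1/2}Z)+C'\psi(0)}{\psi(2\delta)}.$$
Replace $s$ by $s-4\delta\Phi^{-2}$ and let $\delta\to0$. Then $\psi(0)\to0$ and $\psi(2\delta)\to1$. By dominated convergence, the expectation tends to $1-\mathcal N(s\kappa^{3/2}/\sigma)$. $\square$

It remains to construct the slow chains. Let $a(r)<p(r)$ be measurable functions on $(0,\infty)$, with values in a compact subset of $(0,1)$. Define increasing maps $U$ and $D$ by
$$\int_0^{U(r)}a=\int_0^rp,\qquad\int_0^{D(r)}(1-a)=\int_0^r(1-p).$$
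Consider the walk that moves from $r$ to $U(r)$ with probability $p(r)$, and to $D(r)$ otherwise. Its flow is the joint measure of two consecutive positions when the first is distributed according to Lebesgue measure.

**Proposition 2.5.** *This walk preserves Lebesgue measure. The flow out of a set $A$ of finite measure is at least $\int_A(p-a)$. If $a=1-p$, the flow is symmetric.*

**Proof.** The map $U$ carries $p\,dr$ to $a\,dr$, and $D$ carries $(1-p)\,dr$ to $(1-a)\,dr$. This gives invariance. The mass that moves by $U$ from points of $A$ is $\int_Ap$, and at most $\int_Aa$ of it can land in $A$. If $a=1-p$, then $D=U^{-1}$, and the flow along $D$ is the reversal of the flow along $U$. $\square$

To obtain a finite chain, fix $\rho_0\in(0,\frac14)$ and let $N=\lfloor e^\Lambda\rfloor$ and $R=\lceil\Lambda\rceil$. Put $r_j=n_j/N$, where $n_0=R$ and $n_{j+1}=n_j+\lfloor n_j/R\rfloor$. Let $J$ be the first index with $r_J\ge\rho_0$, and put $\rho=r_J<\frac12$. The states are the cells
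$$I_0=(0,r_0],\qquad I_j=(r_{j-1},r_j]\quad(1\le j\le J),\qquad I_*=(\rho,\infty).$$
Set $\pi(j)=|I_j|$ and $\pi(*)=1-\rho$. Let $q(i,j)$ be the flow from $I_i$ to $I_j$, except that $q(*,*)$ is chosen to make the last row sum to $\pi(*)$. The flow out of $I_*$ equals the flow into it, which is at most $\rho$. So $q(*,*)\ge1-2\rho>0$, and both marginals of $q$ equal $\pi$.

Every nonempty set of states avoiding $*$ has positive outflow, so the chain is irreducible. A set of mass at most $\frac12$ avoids $*$, so Proposition 2.5 applies to it. Note also that
$$r_j/r_{j-1}\le1+1/R,\qquad r_j\le4R\,|I_j|.$$
We start at $x=0$, for which $\pi(x)=R/N\ge e^{-\Lambda}$.

From a cell other than $I_*$, the chain draws a uniform point $r$ of the cell, makes one step of the walk, and records the new cell. Let $\xi_n$ be the logarithm of the factor, $U(r)/r$ or $D(r)/r$, used at jump $n$. Let $Z_n$ be the logarithm of the right endpoint of the cell before that jump. Then $Z_0=-\Lambda+O(\log\Lambda)$. Until the chain enters $*$,
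$$Z_{n+1}\le\max\{Z_0,\ Z_n+\xi_n+1/R\},\tag{9}$$
and entering $*$ requires $Z_n+\xi_n>\log\rho$.

If $a$ and $p=a+\Phi$ are constant, the conductance is at least $\Phi$. The $\xi_n$ are then independent, equal to $\log\alpha$ with probability $p$ and to $\log\beta$ otherwise. Let $S_t$ be their sum over the $\nu_t$ jumps made up to time $t$. By (9), up to time $t$ the value of $Z$ is at most
$$Z_0+\max_{u\le v\le t}(S_v-S_u)+\nu_t/R,\tag{10}$$
provided this quantity is below $\log\rho$.

**Proof of the lower bound in Theorem 1.** Take the constant $a$ attached to the class, and let $t=\Lambda/\kappa+s\sqrt\Lambda$. The compound Poisson process $S$ has drift $\kappa>0$ and variance $\sigma^2$ per unit time. Thus $-\min_{u\le t}S_u$ is bounded in probability. By time reversal, so is $\max_{v\le t}S_v-S_t$. Hence (10) equals $-\Lambda+S_t+O(\log\Lambda)$, up to a term bounded in probability.

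Let $A$ be the set of cells contained in $(0,e^{-\Lambda^{1/4}}]$. Then $\pi(A)\to0$, and the central limit theorem gives
$$d_x(t)\ge H_t(x,A)-\pi(A)\ge\Pr\{S_t\le\Lambda-2\Lambda^{1/4}\}-o(1)\longrightarrow1-\mathcal N(s\kappa^{3/2}/\sigma).$$
The formula for the mixing time follows from the limit profile, since $d_x$ is nonincreasing.

Now suppose $\Phi<\frac12$. Split each state $j$ into $N\pi(j)$ states of mass $1/N$, and let each jump land uniformly in the group selected by $M$. The new matrix is doubly stochastic, and it is symmetric in the reversible class. It projects onto $M$, so the lower bound persists.

To check its conductance, let $A$ have mass at most $\frac12$ and contain a fraction $\vartheta_j$ of group $j$. Its outflow is
$$\sum q(i,j)\vartheta_i(1-\vartheta_j)\ \ge\ q(*,*)\,\vartheta_*(1-\vartheta_*)+\sum q(i,j)(\vartheta_i-\vartheta_j)_+ .$$
The level sets of $\vartheta$ above $\vartheta_*$ avoid $*$. So the last sum is at least
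$$\Phi\sum\pi(i)(\vartheta_i-\vartheta_*)_+\ge\Phi\,[\pi(A)-\vartheta_*].$$
Since $\vartheta_*\le1/(2-2\rho)$ and $q(*,*)\ge1-2\rho$, the first term is at least $\Phi\vartheta_*$ when $\rho_0$ is small enough. Thus the conductance is at least $\Phi$. $\square$

**Proof of Theorem 2(b).** Put $\Phi(r)=\varphi_\Lambda(r/(4R))$. Let $a(r)$ be the value attached to $\Phi(r)$ in the class, and let $p(r)=a(r)+\Phi(r)$. A set of cells of mass $\mu\le\frac12$ lies in $(0,4R\mu]$, where $\Phi(r)\ge\varphi_\Lambda(\mu)$. By Proposition 2.5, the chain has profile $\varphi_\Lambda$. A change of variables gives $T_x\sim\Lambda\int_0^1dy/\kappa(\chi(y))$. Part (a), with $\eta$ arbitrarily small, gives $t_x(\varepsilon)\le(1+o(1))T_x$.

By uniform continuity, $a(re^v)-a(r)\to0$ uniformly in $r$ for bounded $v$, and likewise for $p$. Hence, uniformly in $r$,
$$\frac{U(r)}r=\frac{p(r)}{a(r)}+o(1),\qquad\frac{D(r)}r=\frac{1-p(r)}{1-a(r)}+o(1).$$
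So the $\xi_n$ are uniformly bounded, and their conditional mean given the past is $\kappa(\varphi_\Lambda(e^{Z_n}))+o(1)$. This includes the cell $I_0$, on which $\Phi(r)=\chi(1)+o(1)$.

Define $\Theta(z)=\int_{-\Lambda}^zdv/\kappa(\varphi_\Lambda(e^v))$. By (9),
$$\Theta(Z_{n+1})\le\max\{\Theta(Z_0),\ \Theta(Z_n)+\zeta_n\},$$
where $\zeta_n=\Theta(Z_n+\xi_n+1/R)-\Theta(Z_n)$ is uniformly bounded and has conditional mean $1+o(1)$. Stop when $Z_n$ first exceeds $-\Lambda^{1/4}$, which for large $\Lambda$ happens before the chain can enter $*$. By Doob's inequality, with probability tending to one, $\Theta(Z_n)\le n+o(\Lambda)$ for all $n\le T_x$ up to this stopping time.

Now $\Theta(-\Lambda^{1/4})\sim T_x$ and $\nu_t/t\to1$ in probability. So for fixed $\eta\in(0,1)$, at time $(1-\eta)T_x$ the chain lies in $(0,e^{-\Lambda^{1/4}}]$ with probability tending to one. This set has vanishing stationary mass, which proves the lower bound. $\square$

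**Proof of the lower bounds in Theorem 3.** (a) Take the constant $a$ for which $D_{f_\theta}(P_a,Q_a)=\kappa_\theta$. In the general class the minimum is attained in $(0,1-\Phi)$, because the function is convex in $a$ with infinite slopes at both ends. In the reversible class, and also when $\theta=\frac12$ by (G2), take $a=(1-\Phi)/2$. The function
$$\omega(\vartheta)=Ee^{-\vartheta\xi_n}=p^{1-\vartheta}a^\vartheta+(1-p)^{1-\vartheta}(1-a)^\vartheta$$
is convex, with $\omega(0)=1$ and $\omega(\theta)=1-\theta\kappa_\theta$. Put $\mu=-\omega'(\theta)$. Convexity gives $\mu\le\kappa_\theta$.

We also have $\mu\ge0$. Indeed, $\omega(1-\theta)=1-\theta D_{f_\theta}(P_{a'},Q_{a'})$ with $a'=1-p$, so $\omega(1-\theta)\le\omega(\theta)$. This gives $\mu\ge0$ for $\theta<\frac12$. For $\theta=\frac12$, the function $\omega$ is symmetric about $\frac12$, so $\mu=0$.

Let $t=c\Lambda$ with $0<c<1/\kappa_\theta$. Under the measure with density $\exp(-\theta S_t+\theta\kappa_\theta t)$, the process $S$ is compound Poisson with drift $\mu$ and jump rate $\omega(\theta)\le1$. Consider the event that $\nu_t\le2t$ and $|S_v-\mu v|\le\Lambda^{2/3}$ for all $v\le t$. Its probability under the new measure tends to one. Its original probability is therefore at least $\exp(\theta\mu t-\theta\kappa_\theta t-O(\Lambda^{2/3}))$.

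On this event, (10) is at most $-\Lambda+\mu t+3\Lambda^{2/3}$, which is below $\log\rho$ because $c\mu<1$. So the chain stays in a set $A$ with $\pi(A)\le\exp(-\Lambda+\mu t+3\Lambda^{2/3})$. By Hölder's inequality,
$$\|h_t\|_m\ge H_t(x,A)\,\pi(A)^{-\theta}\ge\exp\big(\theta(\Lambda-\kappa_\theta t)-O(\Lambda^{2/3})\big)\longrightarrow\infty .$$
Since $\|h_t-1\|_m$ is nonincreasing in $t$, the lower bound follows.

(b) Let $M'$ be the chain built from the constant $a$ attached to $\Phi'=\Phi/(1-b)$, and put $M=bI+(1-b)M'$. Its conductance is at least $\Phi$. In $n$ steps it makes $(1-b)n+o(n)$ moves of $M'$, with probability tending to one. Take $n\le(1-\eta)\Lambda/((1-b)\kappa(\Phi'))$ with $\eta>0$ fixed. By (9) and the law of large numbers, the chain is then in $(0,e^{-\Lambda^{1/4}}]$ with probability tending to one, and this set has vanishing stationary mass. $\square$
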